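# Feedback Capacity of Acyclic Filter-and-Forward Relay Networks in White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback from the destination to the source raises the rates that filter-and-forward relays can support, but the best rate over all relay filters has been unknown even for one relay. We determine it for every acyclic network with constant link gains, independent white Gaussian noises and noiseless feedback, when the relays use strictly causal time-invariant FIR filters of any length. It is the value of a single-letter convex program over the joint law of one complex number per transmitter, and Schalkwijk–Kailath codes achieve it. It is computable if the filter gains are bounded or if no relay hears another. For the three-terminal channel with unbounded filter gain, its gap to the cut-set bound has exact order $\log\log Q/\log Q$ as the relay power $Q$ grows. Finally, time-varying linear relays do strictly better on some networks, and no algorithm computes their capacity to arbitrary accuracy on all networks.

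## I. Introduction

Output feedback lets simple linear codes reach the capacity of a Gaussian link. Schalkwijk and Kailath (SK) showed this for white noise [1]. For colored noise, Cover and Pombra gave a multi-letter formula [2] and Kim a stationary one [3]. A gap in Kim's reduction to SK-type inputs was recently closed in [4], [5].

Less is known when relays are present. Feedback from the destination to the relay achieves the cut-set bound of the three-terminal channel [6], but the capacity with feedback to the source alone is open. Bross and Wigger showed that an SK code with an amplifying relay can then outperform block-Markov schemes [7].

Optimizing a linear relay is hard even without feedback. El Gamal, Mohseni and Zahedi solved the frequency-division case and left the general case as a sequence of nonconvex problems [8]. Sung and Kim solved the time-invariant case for one relay that may be noncausal [9]. For a strictly causal relay, [10] optimizes rank-one schemes at low power.

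Agrawal, Love and Balakrishnan [11] studied networks of FIR filter-and-forward relays with destination-to-source feedback, and asked what can be gained by designing the filters. They obtained lower bounds for fixed filter lengths, explicit for one tap and numerical for two. They gave no matching converse.

In this work we solve that design problem for acyclic networks with constant gains and independent white noises.

1. The capacity over all time-invariant FIR relays equals $\sup E\log|1+b\,t(h)|$ (Theorem 1). Here $h$ lists random complex relay gains, $b$ is a random feedback gain, and $t$ is the transfer polynomial of the network. The power limits and causality are linear constraints on the law of $(h,b)$.
2. This capacity is computable if the filter gains are bounded, or if no relay hears another (Theorem 2). The second case covers the three-terminal and parallel networks of [11].
3. For one relay with no gain limit, long filters reach the cut-set bound as the relay power $Q$ grows, with a gap of exact order $\log\log Q/\log Q$ (Theorem 3).
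4. For time-varying linear relays the capacity can be strictly larger, and it is uncomputable over general networks, even with bounded gains (Theorem 4).

Theorem 1 adapts the analytic disc method of Poletsky [12] and of Bu and Schachermayer [13]. Theorem 4 rests on $\mathrm{MIP}^*=\mathrm{RE}$ [14]. Wydaeghe [15] used that theorem to show that Gaussian network capacity is uncomputable for unrestricted relays without feedback. That is a different quantity, and our reduction is different.

Section II gives the model. Section III treats time-invariant relays, Section IV the three-terminal channel, and Section V time-varying relays. Section VI concludes.

### Notation

Logarithms are natural. An integral without limits is the average over the unit circle. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ denote the Frobenius, operator and nuclear norms. We write $\langle A,B\rangle=\operatorname{tr}AB^T$, and $\sigma_j$ is the $j$th largest singular value. We set $\phi(x)=x-1-\log x\ge0$.

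*Definition 1:* A function on an open set $\Omega\subset\mathbb C^{d}$ is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic on every complex line. Its negative is *plurisuperharmonic*. These properties are preserved by composition with holomorphic maps.

*Definition 2:* A random vector $\omega$ with compact support in $\Omega$ is a *Jensen vector* if $E\,u(\omega)\ge u(0)$ for every psh function $u$ on $\Omega$.

## II. Mathematical Formulation

### A. Network Model

Node $0$ is the source, nodes $1,\dots,m$ are relays, and node $m+1$ is the destination. At time $k=1,\dots,N$, node $j\ge1$ receives

$$y_j[k]=\sum_{i<j}g_{ji}\,x_i[k]+w_j[k].\tag{1}$$

The gains $g_{ji}$ are real and the $w_j[k]$ are independent $\mathcal N(0,1)$ variables. Write $y=y_{m+1}$.

The source symbol $x_0[k]$ is any function of the message $M$ and of $y[1],\dots,y[k-1]$. Transmitter $j$ obeys $\sum_kE\,x_j[k]^2\le NP_j$, with $P_j>0$. We also fix a gain limit $\Gamma\in(0,\infty]$, where $\Gamma=\infty$ means no limit.

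A *filter-and-forward* relay sends $x_j=H_j(z)y_j$. Here $z$ is the unit delay, and $H_j$ is a real polynomial with $H_j(0)=0$ and $|H_j|<\Gamma$ on the unit circle. The filters stay fixed as $N\to\infty$. Let $C_{\rm FF}$ be the supremum of achievable rates over all such filters and all source codes.

A *time-varying* relay multiplies its received block by any real strictly lower triangular $N\times N$ matrix of operator norm less than $\Gamma$, chosen with the code. The resulting capacity is $C_{\rm TV}$, or $C^0_{\rm TV}$ if feedback is not used.

### B. Problem Reformulation

Replace each filter by a complex number $h_j$, and solve (1) with $x_j=h_jy_j$ node by node. With $\mathbf w=(w_1,\dots,w_{m+1})^T$, this gives

$$y=t(h)x_0+\mathbf n(h)\mathbf w,\qquad x_j=t_j(h)x_0+\mathbf n_j(h)\mathbf w .$$

All coefficients are real polynomials in $h=(h_1,\dots,h_m)$. Also $t_0=1$, $\mathbf n_0=0$, and the last entry of $\mathbf n$ is $1$.

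Feedback reveals the past of the effective noise $\nu=\mathbf n\mathbf w$, which suggests the input $x_0=b\nu$. On the convex set $\Omega=\{\omega=(h,b)\in\mathbb C^{m+1}:|h_j|<\Gamma\text{ for all }j\}$, define

$$s=1+b\,t(h),\qquad r=\log|s|,\qquad p_j=\|b\,t_j\mathbf n+\mathbf n_j\|^2\quad(0\le j\le m).$$

The functions $r$ and $p_j$ are psh, vanish at $0$, and are unchanged by conjugating $\omega$. Let $p=\sum_jp_j$ and $c_0^2=\sum_jg_{m+1,j}^2$. Equation (1) at the destination gives

$$|s|\,\|\mathbf n\|\le1+c_0\sqrt p.\tag{2}$$

A *disc* is a polynomial map $\varphi$ that sends the closed unit disc into $\Omega$. Its *center* is $\varphi(0)$, and we write $\mathsf M_\varphi[f]=\int f(\varphi(z))$. A *design* is a disc $(H_1,\dots,H_m,B)$ with real coefficients and center $0$.

We use two facts about the logarithmic Mahler measure $\int\log|F|$.

- It is continuous in the coefficients of a nonzero polynomial $F$ of bounded degree.
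- For a nonzero Laurent polynomial $F$ in two variables, $\int\log|F(z,z^L)|\to\iint\log|F(z,\zeta)|$ as $L\to\infty$. This is the Boyd–Lawton theorem [16].

## III. Channel Output Feedback with Time-Invariant Relays

### A. Achievable Rates

The first lemma is the generalized SK scheme of [3], adapted to the network.

**Lemma 1.** *If a design $\varphi$ has $\mathsf M_\varphi[p_j]<P_j$ for all $j$, then every rate below $\mathsf M_\varphi[r]$ is achievable with doubly exponential error decay.*

*Proof.* Let $T(z)=t(H(z))$ and $S=1+BT$, so that $S(0)=1$. The polynomial $1+\kappa BT$ has a multiple zero for only finitely many $\kappa$. After scaling $B$ slightly, we may assume that the zeros $z_1,\dots,z_d$ of $S$ in the open unit disc are simple. Jensen's formula gives $\mathsf M_\varphi[r]=\sum_i\log(1/|z_i|)$.

The source sends $x_0=B\nu+\theta$, where $\theta$ is a bounded message pulse supported on times $1,\dots,d$. The pulse adds $O(1)$ energy at each node, so the power limits hold for large $N$. Since $y=S\nu+T\theta$ and $S(z_i)=0$,

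$$\sum_{k\le N}y[k]z_i^k=T(z_i)\sum_{k\le d}\theta[k]z_i^k+\epsilon_i,$$

where $\epsilon_i$ is Gaussian with standard deviation $O(|z_i|^N)$. Here $T(z_i)\neq0$ because $B(z_i)T(z_i)=-1$.

By the Vandermonde determinant, the sums $\sum_k\theta[k]z_i^k$ provide $d$ free real coordinates. For a small $\varepsilon>0$, place the message on a bounded grid with spacing $|z_i|^Ne^{N\varepsilon}$ in the coordinates belonging to $z_i$. The rate tends to $\mathsf M_\varphi[r]-d\varepsilon$, and rounding fails with doubly exponentially small probability. ∎

The next lemma modifies a disc independently on different frequency bands, by adding taps at long delays.

**Lemma 2.** *Let $\varphi$ be a disc with $s\circ\varphi\not\equiv0$. Split the circle into finitely many arcs. For $|z|=1$, let $\delta_z$ be a polynomial map with $\delta_z(0)=0$ that depends only on the arc containing $z$. Suppose that the points $\varphi(z)+\delta_z(\zeta)$, $|\zeta|\le1$, stay in a compact subset of $\Omega$. Then there are discs $\chi$ with center $\varphi(0)$ for which $\mathsf M_\chi[f]$ is arbitrarily close to*

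$$\iint f\big(\varphi(z)+\delta_z(\zeta)\big),$$

*simultaneously for $f=r,p_0,\dots,p_m$. If $\varphi$ is real and $\delta_{\bar z}$ and $\delta_z$ have conjugate coefficients for almost every $z$, then $\chi$ can be taken real.*

*Proof.* Let $\delta^K_z$ be the $K$th Fejér mean of $\delta_z$ in $z$, and put $\Phi_K(z,\zeta)=\varphi(z)+\delta_z^K(\zeta)$. The Fejér means of $\varphi$ converge uniformly and $\Omega$ is convex. So $\Phi_K$ maps the torus into $\Omega$ for large $K$.

For $L>K$, the map $\chi(z)=\Phi_K(z,z^L)$ is therefore a disc with center $\varphi(0)$. It is real under the stated symmetry. As $L\to\infty$, $\mathsf M_\chi[f]\to\iint f(\Phi_K)$. This follows from orthogonality of monomials for $p_j$, and from the Boyd–Lawton theorem for $r$.

Now let $K\to\infty$. The coefficients of $\delta_z^K$ are bounded and converge for almost every $z$, which settles $p_j$. For $r$, the average over $\zeta$ converges for almost every $z$ by continuity of the Mahler measure. It is bounded above by a constant and below by the integrable function $r(\varphi(z))$. Dominated convergence applies. ∎

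### B. The Value Function

For multipliers $\lambda_0,\dots,\lambda_m>0$, put

$$f_\lambda=r-\sum_j\lambda_jp_j,\qquad V_\lambda(\omega)=\sup\{\mathsf M_\varphi[f_\lambda]:\varphi\text{ is a disc with center }\omega\}.$$

The following is a version of Poletsky's theorem [12]. We include a proof because $f_\lambda$ takes the value $-\infty$.

**Lemma 3.** *$V_\lambda$ is finite, and it is the least plurisuperharmonic function on $\Omega$ that dominates $f_\lambda$.*

*Proof.* By (2), $V_\lambda$ is bounded above. A small generic linear disc shows that $V_\lambda>-\infty$, and constant discs show that $V_\lambda\ge f_\lambda$. A finite value $\mathsf M_\varphi[f_\lambda]$ varies continuously under small translations of $\varphi$. Hence $V_\lambda$ is lower semicontinuous.

Let $\varphi(z)=\omega+z\xi$ be a disc with $s\circ\varphi\not\equiv0$. Let $g$ be continuous on the circle, with $g<V_\lambda\circ\varphi$. For each $z_0$ on the circle, some disc $\varphi(z_0)+\delta$ with $\delta(0)=0$ gives $f_\lambda$ a mean above $g(z_0)$. The same $\delta$ works on a small closed arc around $z_0$. A finite cover and Lemma 2 give $V_\lambda(\omega)\ge\int g$. Taking the supremum over $g$ yields $V_\lambda(\omega)\ge\mathsf M_\varphi[V_\lambda]$.

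If $s\circ\varphi\equiv0$, perturb $\xi$ and use Fatou's lemma. Thus $V_\lambda$ is plurisuperharmonic. Finally, any plurisuperharmonic $U\ge f_\lambda$ satisfies $U(\varphi(0))\ge\mathsf M_\varphi[U]\ge\mathsf M_\varphi[f_\lambda]$ for every disc, so $U\ge V_\lambda$. ∎

The value function already accounts for any input component uncorrelated with the noise. The use of a Blaschke factor for this purpose goes back to [3]; see also [5].

**Lemma 4.** *For every $\omega\in\Omega$ and $v\ge0$,*

$$V_\lambda(\omega)\ge f^v_\lambda(\omega):=\tfrac12\log\big(|s|^2+v|t|^2\big)-\sum_j\lambda_j\big(p_j+v|t_j|^2\|\mathbf n\|^2\big).$$

*Proof.* If $vt=0$, use $V_\lambda\ge f_\lambda$. Otherwise put $A=(|s|^2+v|t|^2)^{1/2}$ and $\beta(\zeta)=v\bar t\zeta/(A+\bar s\zeta)$. This function is holomorphic near the closed unit disc, with $\beta(0)=0$ and $\int|\beta|^2=v$. Moreover,

$$s+t\beta=A\,\frac{s+A\zeta}{A+\bar s\zeta}$$

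has modulus $A$ on the circle. Hence $V_\lambda(\omega)\ge\int f_\lambda(h,b+\beta)=f_\lambda^v(\omega)$. ∎

Since $s-bt=1$, the Cauchy–Schwarz inequality also gives, for $v>0$,

$$|s|^2+v|t|^2\ge(1+|b|^2/v)^{-1}.\tag{3}$$

### C. An Upper Bound on Capacity

**Proposition 1.** *For every $\lambda>0$, $C_{\rm FF}\le V_\lambda(0)+\sum_j\lambda_jP_j$.*

*Proof.* Fix the filters $H$ and a sequence of reliable codes of rate $R$. Let $L$ bound the degrees of all transfer functions.

We first remove an edge effect. Among the last $\sqrt N$ times, some window of length $L$ carries source energy $O(\sqrt N)$. End the block at that window. Each discarded output carries $O(\log N)$ nats, so the loss is $o(N)$. Set $x_0$ and $\mathbf w$ to zero outside the shortened block, whose length we again call $N$. Every filtered signal then has energy $o(N)$ outside the block. Fano's inequality gives

$$NR-o(N)\le \mathsf h(y^N)-\mathsf h(\nu^N),\tag{4}$$

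where $\mathsf h$ is differential entropy.

The symbol $x_0[k]$ is a function of $(M,\nu^{k-1})$. The part of $\mathbf w$ orthogonal to $\nu^{k-1}$ is independent of this pair. So the linear regression of $x_0[k]$ on $\mathbf w$ has the form $\sum_{l\ge1}B_{k,l}\nu[k-l]$. Since $\operatorname{Cov}(\nu^N)\succeq I$, we have $\sum_{k,l}B_{k,l}^2=O(N)$.

Pass to a subsequence along which the limits $B_l=\lim N^{-1}\sum_kB_{k,l}$ exist and all time-averaged correlations of $(x_0,\mathbf w)$ converge. Then $B(z)=\sum_{l\ge1}B_lz^l$ is square summable. The limiting correlations are those of a wide-sense stationary pair in which $\mathbf w$ is white and $x_0=B\nu+x'$, with $x'$ uncorrelated with $\mathbf w$.

Write the absolutely continuous part of the spectrum of $x'$ as $v(z)\|\mathbf n\|^2$. Here and below, functions on $\Omega$ are evaluated at $(H(z),B(z))$. The power limits give

$$\int\big(p_j+v|t_j|^2\|\mathbf n\|^2\big)\le P_j .$$

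The spectral density of $y$ is $(|s|^2+v|t|^2)\|\mathbf n\|^2$, and that of $\nu$ is $\|\mathbf n\|^2$.

For any real polynomial $a$ with $a(0)=1$, we have $\mathsf h(y^N)\le\frac N2\log\big(2\pi eN^{-1}\sum_kE(a*y)[k]^2\big)$. Take the limit and then minimize over $a$ by the Szegő–Kolmogorov formula. Also $\mathsf h(\nu^N)/N\to\frac12\int\log(2\pi e\|\mathbf n\|^2)$. Thus (4) and Lemma 4 give

$$R\le\int\tfrac12\log\big(|s|^2+v|t|^2\big)\le\sum_j\lambda_jP_j+\int V_\lambda(H,B).$$

Choose partial sums $B^{(i)}$ that converge to $B$ in $L^2$ and almost everywhere. Lemma 4 with $v=1$ and (3) give $V_\lambda(H(z),b)\ge-c(1+|b|^2)$ for a constant $c$. Lower semicontinuity and Fatou's lemma then give

$$\int V_\lambda(H,B)\le\liminf_i\int V_\lambda(H,B^{(i)})\le V_\lambda(0).\qquad∎$$

### D. The Capacity Formula

**Theorem 1.** *For every acyclic white-noise network (1) and every $\Gamma\in(0,\infty]$,*

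$$C_{\rm FF}=\sup E\log|1+b\,t(h)|=\inf_{\lambda>0}\Big\{V_\lambda(0)+\sum_j\lambda_jP_j\Big\}.\tag{5}$$

*The supremum is over Jensen vectors $(h,b)$ in $\Omega$ with $E\,p_j(h,b)\le P_j$ for $0\le j\le m$. Every smaller rate is achieved by an SK code with doubly exponential error decay.*

*Proof.* Let $\mathcal A$ be the closure of the set of vectors $(\mathsf M_\varphi[r],\mathsf M_\varphi[p_0],\dots,\mathsf M_\varphi[p_m])$ over all designs.

Take finitely many complex discs with center $0$. Assign them to arcs of the upper half circle, and their conjugates to the mirror arcs. Lemma 2 with $\varphi=0$ shows that $\mathcal A$ contains every convex combination of their vectors. So $\mathcal A$ is convex, and the supremum of $\bar r-\sum_j\lambda_j\bar p_j$ over $(\bar r,\bar p)\in\mathcal A$ is $V_\lambda(0)$.

The origin lies in $\mathcal A$ and meets the power limits strictly. By Lagrange duality, the infimum in (5) equals

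$$C'=\sup\{\bar r:(\bar r,\bar p)\in\mathcal A,\ \bar p_j\le P_j\text{ for all }j\}.$$

Scaling toward the origin shows that $C'$ is approached by designs that meet the limits strictly. Lemma 1 gives $C_{\rm FF}\ge C'$, and Proposition 1 gives $C_{\rm FF}\le C'$.

The value of a design at a uniform point of the circle is a Jensen vector, so the supremum in (5) is at least $C'$. Conversely, every Jensen vector has $Ef_\lambda\le EV_\lambda\le V_\lambda(0)$, so the supremum is at most $C'$. ∎

*Remark 1:* Neither the blocklength nor the number of taps appears in (5). The objective and the constraints are linear in the law of $(h,b)$. By Lemma 3, the dual is an obstacle problem in $m+1$ complex variables.

### E. Computing the Capacity

**Theorem 2.** *There is an algorithm that computes $C_{\rm FF}$ to any requested accuracy for networks (1) with rational gains and powers, in each of two cases: (a) $\Gamma$ is finite and rational; (b) $\Gamma=\infty$ and no relay hears another relay.*

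*Proof.* Rational designs that meet the power limits strictly give computable lower bounds with supremum $C_{\rm FF}$. It suffices to enumerate upper bounds with infimum $C_{\rm FF}$.

In case (b), delete the relays that the destination does not hear. Then $\|\mathbf n\|^2=1+\sum_jg_{m+1,j}^2|h_j|^2$ and $t_j=g_{j0}h_j$ for $j\ge1$. Let $\psi=\log\|\mathbf n\|\ge0$, which is psh. In both cases, $|t_j|/\|\mathbf n\|$ is bounded on $\overline\Omega$, and $p+\psi\to\infty$ as $\omega\to\infty$ in $\overline\Omega$.

A Jensen vector has $Er\ge0$. If it meets the power limits, (2) therefore gives $E\psi\le c_1:=\log\big(1+c_0(\sum_jP_j)^{1/2}\big)$. For $\varepsilon>0$, put

$$F=f_\lambda-2\varepsilon p-\varepsilon\psi,\qquad W=\frac{c_0^2}{4\varepsilon}-\sum_j\lambda_jp_j-\varepsilon p-(1+\varepsilon)\psi .$$

The function $W$ is plurisuperharmonic, and $W\ge F$ by (2).

A *certificate* consists of rational $\lambda,\varepsilon,K>0$ and a rational polynomial $u$ in $(\operatorname{Re}\omega,\operatorname{Im}\omega)$ with three properties on $\Omega_K=\overline\Omega\cap\{\|\omega\|\le K\}$:

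- the complex Hessian of $u$ is negative definite;
- $e^u>e^F$;
- $u>W$ where $\|\omega\|=K$.

These are strict inequalities between computable continuous functions on an explicit compact set. So certificates can be enumerated.

Given a certificate, take $\min(u,W)$ for $\|\omega\|<K$ and $W$ elsewhere. This function is plurisuperharmonic on $\Omega$ and dominates $F$. By Theorem 1,

$$C_{\rm FF}\le u(0)+\sum_j(\lambda_j+2\varepsilon)P_j+\varepsilon c_1.\tag{6}$$

It remains to find certificates that make (6) tight. Fix rational $\lambda$ and $\varepsilon$. Lemma 4 with $v=\|\mathbf n\|^{-4}$, together with (3), gives

$$V_\lambda\ge G_1:=-\psi-\tfrac12\log(1+p)-\sum_j\lambda_jp_j-c_2$$

for a constant $c_2$. Since $G_1-W\to\infty$ at infinity, we can choose $K$ with $G_1>W$ where $\|\omega\|=K$. Next choose a constant $v>0$ so small that $f_\lambda^v>F-\varepsilon$ on $\Omega_K$. The function $G=\max(G_1,f^v_\lambda)$ is continuous and $V_\lambda\ge G$.

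Smooth $V_\lambda(\kappa\omega)$ with a narrow radial mollifier, for $\kappa<1$ close to $1$. The result $u_1$ is smooth and plurisuperharmonic near $\Omega_K$. It satisfies $u_1\ge G-\varepsilon$ on $\Omega_K$ and $u_1(0)\le V_\lambda(0)$.

For small $\eta>0$, any rational polynomial close enough in $C^2$ to $u_1+3\varepsilon-\eta\|\omega\|^2$ is a certificate with $u(0)\le V_\lambda(0)+4\varepsilon$. Since $V_\lambda$ is nonincreasing in $\lambda$, rational multipliers suffice in (5). So the bounds (6) have infimum $C_{\rm FF}$. ∎

## IV. Specialized Results for the Three-Terminal Relay

Consider $y_1=ax_0+w_1$ and $y=x_0+x_1+w_2$, with $a>0$, source power $P$, relay power $Q$ and $\Gamma=\infty$. Theorem 1 becomes

$$C_{\rm FF}=\sup E\log|1+b(1+ah)|,$$

over Jensen vectors in $\mathbb C^2$ with

$$E\,|b|^2(1+|h|^2)\le P,\qquad E\,|h|^2\big(|1+abh|^2+a^2|b|^2\big)\le Q .$$

The numerical results in [11] suggest that extra taps turn surplus relay power into rate. The formula tells us how far this goes. Let $A^2=1+(1+a^2)P$. For $Q\ge a^2P$, the cut-set bound is $\log A$.

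**Theorem 3.** *For this channel, with $a,P>0$ fixed and $Q\to\infty$,*

$$\log A-C_{\rm FF}=\Theta\!\left(\frac{\log\log Q}{\log Q}\right).$$

*Proof.* We use the identity $|t|^2+|h-a|^2=(1+a^2)\|\mathbf n\|^2$. Constants depend only on $a$ and $P$.

*Lower bound on the gap.* Take a feasible Jensen vector and let $\Delta=\log A-Er$, so that $\Delta\le\log A$. Since $s$ is holomorphic, $Es=1$. Hence $E|s|^2=1+E|bt|^2\le A^2-E|b|^2|h-a|^2$, which gives

$$E\,\phi(|s|^2/A^2)+A^{-2}E\,|b|^2|h-a|^2\le2\Delta.\tag{7}$$

If $|s|<(1+A)/2$, the first integrand is at least a positive constant. Otherwise $|b|=|s-1|/|t|$ is at least a constant times $1/(1+|h-a|)$. Therefore

$$D:=E\min(1,|h-a|^2)=O(\Delta).$$

Let $\mathcal E=\{|h-a|>1\}$, whose probability is at most $D$. Since $\log|h-a|$ is psh,

$$\log a\le E\log|h-a|\le\tfrac12\log D+E[\log\|\mathbf n\|;\mathcal E]+O(1).$$

Write $\log\|\mathbf n\|=\log(|s|\|\mathbf n\|)-\log|s|$. By (2), $E|s|^2\|\mathbf n\|^2=O(Q)$. By concavity, the first term contributes at most $\frac D2\log Q+O(1)$ on $\mathcal E$. The second is at most $\frac12(1+\phi(|s|^2/A^2))$, which contributes $O(1)$ by (7).

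Thus $\log(1/D)\le D\log Q+O(1)$. This forces $D\ge(1-o(1))\log\log Q/\log Q$.

*Upper bound on the gap.* Put $\varepsilon=1/\log Q$ and define $\delta$ by $\varepsilon^{1-\delta}Q^{\delta/2}=a$. Then $\delta\sim2\log\log Q/\log Q$. Let $g$ be the outer function with $g(0)=a$ whose modulus is $\varepsilon$ on an arc of measure $1-\delta$ and $\sqrt Q$ elsewhere.

The function $h=a-g$ is bounded and holomorphic, with $h(0)=0$. Dilation and Fatou's lemma give $V_\lambda(0)\ge\int V_\lambda(h,0)$. Apply Lemma 4 with $v=P/\|\mathbf n\|^2$ on the arc and $v=0$ elsewhere. The source cost is at most $P$. The relay cost is at most $\delta(a+\sqrt Q)^2+O(1)\le Q$. The dual form of (5) now gives

$$C_{\rm FF}\ge\tfrac{1-\delta}2\log(A^2-P\varepsilon^2)=\log A-O(\delta).\qquad∎$$

*Remark 2:* Compress-and-forward without feedback has gap $O(1/Q)$ [6]. For large $Q$ it therefore beats every filter-and-forward scheme with feedback.

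## V. Time-Varying Relays

### A. General Framework

A *system* is a finite list of integer polynomials of degree at most two in noncommuting variables $A_1,\dots,A_J$. It is *solvable* if they all vanish at some real symmetric orthogonal matrices. It is *nearly solvable* if, for every $\varepsilon>0$, such matrices of some size $N$ give every polynomial a norm at most $\varepsilon\sqrt N$.

**Lemma 5.** *From a Turing machine one can compute a system that is solvable if the machine halts, and not nearly solvable otherwise.*

*Proof.* By [14], in the form given in [15, Sec. 4], one can compute a finite two-player game with the following properties. If the machine halts, there are real projective measurements $(P^x_a)_a$ and $(Q^y_b)_b$ on one finite-dimensional space, with $P_a^xQ^y_b=0$ whenever $(a,b)$ loses on a question pair $(x,y)$ of positive probability. Otherwise no finite-dimensional entangled strategy wins with probability above $1/2$.

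Take the variables $2P^x_a-I$ and $2Q_b^y-I$. Impose those zero products, and require each measurement to sum to $I$. The halting case is then solvable.

Suppose the system is nearly solvable. For each measurement, let $T$ be the sum of its projections. Conjugate them by $\max(I,T)^{-1/2}$ and add the missing part of $I$ to one outcome. This gives exact positive operator measurements within $o(\sqrt N)$ of the projections. Use them on a maximally entangled state, with transposes for the second player. Each losing answer has probability $\|P^x_aQ_b^y\|^2/N+o(1)=o(1)$. So the machine halts. ∎

### B. System Model

Make each polynomial a quadratic form in $X_0,\dots,X_J$ by replacing $A_j$ with $X_j$ and padding monomials on the left with $X_0$. Add the forms $X_jX_0-X_0X_j$ and $X_j^2-X_0^2$.

The network $\mathcal N_k$ has unit power limits and $k^6$ identical cells. Each relay hears the stated input plus its own noise. A cell contains the following parts.

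- **Branches.** For $i=1,\dots,4$, one relay hears $x_0/k$ and sends $e_i$. A second hears $k^3e_i$ and sends $d_i$.
- **Variables.** For $j=0,\dots,J$, a relay hears $k^3d_2$ and sends $v_j$.
- **Multipliers.** For an index $j$ and a combination $\xi$ of earlier outputs, three relays hear $k^3(d_2+\xi)$, $k^3(d_4+\xi)$ and $k^3d_4$. They send $\alpha$, $\beta$ and $\gamma$. Write $j\star\xi=2\alpha-v_j$. There is one multiplier for each of $0\star e_1$, $l\star d_3$ and $j\star(l\star d_3)$, where $0\le j,l\le J$.
- **Checks.** Each multiplier has the check signal $j\star\xi-2\beta+\gamma$. Each form $\sum c_{jl}X_jX_l$ has the check $\sum c_{jl}\,j\star(l\star d_3)$. The last check is $0\star e_1-d_1$.
- **Tests.** For each check $E$, a relay hears $k^2x_0+k^3E$ and sends $\tau$.

The destination receives

$$y=k\bar\tau+k^2\bar d+w,$$

where the bars denote averages over all tests and all branches of the network. All gains are rational.

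**Proposition 2.** *From the system one can compute a constant $c$ such that, if the system is solvable and $\Gamma\ge1$, then $C^0_{\rm TV}(\mathcal N_k)\ge\log(2k)-c/k$ for all $k\ge c$.*

*Proof.* Let the solution have size $n$, and let $Z$ be the delay by $n$ samples. Put $X_0=Z$, $X_j=Z(I\otimes A_j)$ and $\kappa=1-1/k$. These matrices are strictly lower triangular and annihilate every form. The relays use the following matrices.

| Relays | Matrices |
|---|---|
| Branch | $\kappa Z$, then $k^{-3}Z$ |
| Variable $j$ | $k^{-3}X_j$ |
| Multiplier with index $j$ | $k^{-3}X_j/2$, $k^{-3}X_j/2$, $k^{-3}X_j$ |
| Test | $\kappa k^{-2}Z^2$ |

Let $x_0$ be white with unit power. Up to noise of root mean square $O(k^{-3})$, we have $j\star\xi=X_j\xi$ and every check vanishes. Every relay output has root mean square at most $1-1/(2k)+O(k^{-2})$, so the power limits hold for large $k$.

The destination receives $2\kappa kZ^2x_0$ plus Gaussian noise. This noise is independent of $x_0$, has finite memory, and has variance $1+O(k^{-2})$. Gaussian codebooks therefore achieve $\log(2k)-O(1/k)$. All implied constants are computable from the coefficients of the system. ∎

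### C. Structure of Nearly Optimal Relays

**Proposition 3.** *If $C_{\rm TV}(\mathcal N_k)\ge\log(2k)-o(1)$ along a sequence $k\to\infty$, then the system is nearly solvable.*

*Proof.* For each $k$, choose a code of length $N\ge k$ with $I(M;y)\ge N\log(2k)-o(N)$.

Every signal is linear in $x_0$ and the noises. Fix an orthonormal basis for the span of their entries in $L^2$, and identify each signal with its $N$-row coefficient matrix. Every transmitted signal then has norm at most $\sqrt N$. Put $Y=y/(2k)$. The Gaussian entropy bound gives

$$\sum_j\log\sigma_j(Y)\ge-o(N).\tag{8}$$

*Step 1: Removing the effect of feedback.* Consider one branch, with noises $w$ and $w'$. Its output is $d=F(x_0/k+w)+F'w'$ for some matrices $F,F'$. Let $W$ stack $w$ on $w'$, and put $B=x_0W^T$ and $G=dW^T$. Then

$$G=[F\ F']+FB/k,\qquad d=GW+F(x_0-BW)/k.$$

Split the singular values of $B/k$ at $k^{-1/2}$. This gives $B/k=B'+B''$ with $\|B'\|_{\rm op}\le k^{-1/2}$ and $\operatorname{rank}B''\le\|B\|^2/k$. Let the subscript $1$ select the first $N$ columns, and put $\tilde F=G_1(I+B_1')^{-1}$. Then

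$$\|\tilde F-G_1\|=O(\sqrt{N/k}),\qquad\operatorname{rank}(F-\tilde F)\le\operatorname{rank}B''.$$

So $d=\tilde Fx_0/k+(G-\tilde FB')W$, up to a matrix of rank at most $2\operatorname{rank}B''$.

The matrices $W$ of different branches are mutually orthogonal. Hence $\sum\|B\|^2\le N$, and $k$ times the average of $(G-\tilde FB')W$ has norm $O(\sqrt N/k^2)$. Let $\bar F$ be the average of the $\tilde F$. Up to rank $\ell=\lceil2N/k\rceil$, the matrix $Y$ therefore equals

$$Y'=\tfrac12(\bar\tau+\bar Fx_0)+R,\qquad\|R\|=o(\sqrt N).$$

*Step 2: Finding a good cell.* Since $\|Y\|\le k\sqrt N$, the largest $\ell$ singular values contribute at most $\frac\ell2\log k^3=o(N)$ to (8). Interlacing gives $\sum_{j\le N-\ell}\log\sigma_j(Y')\ge-o(N)$. Cauchy–Schwarz gives $\|Y'\|_1\le N+o(N)$. Together these yield

$$\sum_{j\le N-\ell}\phi(\sigma_j(Y'))+\sum_{j>N-\ell}\sigma_j(Y')=o(N).$$

Hence $\sum_j|\sigma_j(Y')-1|=o(N)$. The polar factor $U$ of $Y'$ thus satisfies $UU^T=I$ and $\|Y'-U\|_1=o(N)$.

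Put $O=Ux_0^T$, so that $\|O\|\le\sqrt N$. Then $\langle\bar\tau,U\rangle+\langle\bar F,O\rangle\ge2N-o(N)$, and each term is at most $N+o(N)$. So the averages of $\|\tau-U\|^2$ and of $\|G_1-O\|^2$ are $o(N)$.

It follows that $\|\bar Fx_0-U\|_1=o(N)$. Multiplying by $U^T$ gives $\|OO^T-I\|_1=o(N)$. Thus $O$ is within $o(\sqrt N)$ of an orthogonal matrix, and we replace it by that matrix.

Now $\|d-Ow\|^2\le2N-2\langle G_1,O\rangle$ has average $o(N)$. Also $\sum\|wU^T\|^2\le N$, where the sum is over branches. By averaging, there is a cell in which the four signals $u_i=Ow_i$ and all tests satisfy

$$\|d_i-u_i\|,\quad\|u_iU^T\|,\quad\|\tau-U\|=o(\sqrt N).\tag{9}$$

Note that $u_iu_i^T=I$ and $u_iu_j^T=0$ for $i\ne j$. We work in this cell.

*Step 3: Two matrix facts.* Write $A\approx A'$ if $A-A'$ is the sum of a matrix of norm $o(\sqrt N)$ and one of rank $o(N)$. Equivalently, it is the sum of a matrix of operator norm $o(1)$ and one of rank $o(N)$.

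Call finite sums and products of matrices of norm $O(\sqrt N)$ *tame*. A matrix of norm $O(\sqrt N)$ has only $O(N/K^2)$ singular values above $K$. Letting $K$ grow slowly shows that multiplication by a tame matrix preserves $\approx$.

**(i)** *If $\|H\eta\|^2\le N$, $\eta\approx\eta_0$ and $\eta_0\eta_0^T\succeq I$, then $H\eta\approx X\eta_0$ for some $X$ with $\|X\|^2\le N+o(N)$ and $\operatorname{rank}(H-X)=o(N)$.*

Indeed, all but $o(N)$ singular values of $\eta$ are at least $1-o(1)$. Take $X=H\Pi$, where $\Pi$ projects onto the corresponding left singular vectors.

**(ii)** *If $XC\approx I$ for $N\times N$ matrices with $\|X\|^2,\|C\|^2\le N+o(N)$, then $C\approx X^T$ and $X\approx$ an orthogonal matrix.*

Indeed, choose a projection $\Pi$ of rank $N-o(N)$ with $\|(XC-I)\Pi\|_{\rm op}=o(1)$. Then $\|(X^T-C)\Pi\|^2\le2N+o(N)-2\operatorname{tr}(\Pi XC\Pi)=o(N)$. Hence $C\approx X^T$ and $XX^T\approx I$, so $X\approx$ its polar factor.

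*Step 4: The checks vanish.* Suppose that a check satisfies $E\approx\sum_iK_iu_i$ with tame $K_i$. The input of its test relay, divided by $k^3$, is a tame matrix $\eta\approx E$.

Let $\Pi$ project onto the row space of $\eta$. This space has dimension at most $N$ and contains the rows of $\tau$. Therefore

$$\|\Pi-U^TU\|^2\le2\|U-U\Pi\|^2\le2\|U-\tau\|^2=o(N).$$

By (9), $E\approx\eta\Pi\approx EU^TU\approx0$.

*Step 5: Recovering a solution.* Apply (i) to each relay, dividing its input by $k^3$ where that gain is present. We get $e_1\approx Cu_1$ and $v_j\approx X_ju_2$, with $\|C\|^2,\|X_j\|^2\le N+o(N)$.

Consider a multiplier with $\xi\approx Ku_i$, where $K$ is tame and $i\in\{1,3\}$. By (i), $\alpha\approx X'(u_2+Ku_i)$ for a tame $X'$. Likewise $\beta$ and $\gamma$ are $\approx$ tame combinations of $u_i$ and $u_4$. By Step 4, the check of this multiplier is $\approx0$. Multiplying it by $u_2^T$ gives $2X'\approx X_j$, and so

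$$j\star\xi\approx X_jKu_i .$$

This applies in turn to $0\star e_1$, $l\star d_3$ and $j\star(l\star d_3)$. Step 4 applied to the remaining checks gives $X_0C\approx I$, and shows that every form is $\approx0$ at $(X_0,\dots,X_J)$.

By (ii) we may take $X_0$ orthogonal. Put $A_j'=X_0^TX_j$. The commutator forms give $A'_jA'_l\approx(X_0^T)^2X_jX_l$. So $A_j'^2\approx I$, and every polynomial of the system is $\approx0$ at $A'$.

By (ii) again, $A'_j\approx A_j'^T$. The matrix sign $A_j$ of the symmetric part of $A_j'$, with $\operatorname{sign}0=1$, is then symmetric and orthogonal, and $A_j\approx A'_j$. Each polynomial at $A$ is $\approx0$ and has bounded operator norm. Its norm is therefore $o(\sqrt N)$. ∎

**Theorem 4.** *Fix $\Gamma\in[1,\infty]$ and consider networks (1) with rational gains, unit powers and any number of relays.*

*(a) No algorithm, given a network and a rational $\varepsilon>0$, returns $C_{\rm TV}$ to within $\varepsilon$. The same holds for $C_{\rm TV}^0$.*

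*(b) Some network has $C^0_{\rm TV}>C_{\rm FF}$.*

*Proof.* (a) Apply Lemma 5 to a Turing machine. By Propositions 2 and 3, the machine runs forever if and only if the capacity of $\mathcal N_k$ is below $\log(2k)-c/k$ for some $k\ge c$. This holds for either capacity, since $C^0_{\rm TV}\le C_{\rm TV}$. An approximation algorithm would confirm such a strict inequality in finite time, by searching over $k$ and $\varepsilon$. The nonhalting machines would then be enumerable, which is false.

(b) The system $\{A_1A_2+A_2A_1\}$ is solved by the two real Pauli matrices. So $C^0_{\rm TV}(\mathcal N_k)\ge\log(2k)-c/k$ for $k\ge c$. Suppose that $C_{\rm FF}(\mathcal N_k)\ge C^0_{\rm TV}(\mathcal N_k)$ for all $k$, and run the proof of Proposition 3 with FIR relays.

Lower triangular Toeplitz matrices commute, so (i) gives $X_1X_2\approx X_2X_1$. Then $A_1A_2\approx A_2A_1\approx-A_1A_2$. This is impossible for an orthogonal matrix. ∎

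## VI. Concluding Remarks

For acyclic networks in white noise, causality of the relay filters and of the feedback encoder amounts to one condition: their joint frequency response is a Jensen vector. This gives the filter-and-forward feedback capacity, with a matching converse for all source codes. It also gives an algorithm in the two cases of Theorem 2. No such algorithm exists for time-varying relays on general networks.

Several problems remain open. We do not treat the ARMA node noises or the noisy feedback considered in [11]. We do not know whether $C_{\rm FF}$ is computable for general networks when $\Gamma=\infty$, or whether $C_{\rm TV}=C_{\rm FF}$ for a single relay. The feedback capacity with nonlinear relays is not determined here.

## References

[1] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

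[2] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk-Kailath scheme," arXiv:2609.12069.

[5] J. Su, Y. Xu, and G. Han, "Variational characterization of Gaussian feedback capacity: Approximation and attainment," arXiv:2609.15977.

[6] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[7] S. I. Bross and M. A. Wigger, "On the relay channel with receiver–transmitter feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] A. El Gamal, M. Mohseni, and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

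[9] Y. Sung and C. Kim, "The capacity for the linear time-invariant Gaussian relay channel," arXiv:1109.5426.

[10] O. Kosut, M. Effros, and M. Langberg, "Nobody expects a differential equation: Minimum energy-per-bit for the Gaussian relay channel with rank-1 linear relaying," arXiv:2401.15495.

[11] M. Agrawal, D. J. Love, and V. Balakrishnan, "Communicating over filter-and-forward relay networks with channel output feedback," arXiv:1305.4403.

[12] E. A. Poletsky, "Plurisubharmonic functions as solutions of variational problems," *Proc. Sympos. Pure Math.*, vol. 52, part 1, 1991.

[13] S. Bu and W. Schachermayer, "Approximation of Jensen measures by image measures under holomorphic functions and applications," *Trans. Amer. Math. Soc.*, vol. 331, 1992.

[14] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[15] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

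[16] W. M. Lawton, "A problem of Boyd concerning geometric means of polynomials," *J. Number Theory*, vol. 16, 1983.
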